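\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{mainthm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\restatedhead}{}
\newtheorem*{restatedaux}{\restatedhead}
\newenvironment{restated}[1]{\renewcommand{\restatedhead}{Theorem~\ref{#1}}%
  \begin{restatedaux}[restated]}{\end{restatedaux}}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\RAV}{\textnormal{\textsc{RAV}}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\R}{\mathbb R}

\title{\textbf{Weighting for Truthfulness: Rigidity and Limits of
Proportional Sampling for Multi-Facility Location}}
\author{Claude}
\date{Autonomous unpublished manuscript}

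\begin{document}
\maketitle

\begin{abstract}
We consider mechanisms that locate $k$ facilities by sampling $k$ of the $n$
agents with probability proportional to a \emph{weight} of their reports,
either all at once or after drawing a uniformly random anchor. A weight is any
symmetric function that is positive exactly when its arguments are distinct.
On the line, the product of consecutive gaps is known to give
strategyproofness in expectation for $k\le3$ and to lose it for $k\ge4$. We
ask how much freedom there is in the choice of weight.

For $k=3$ on the line, we show that the gap product is the only strategyproof
weight that is independent of the origin and the unit of length, up to
constant factors. For $k\ge4$, no weight is strategyproof. The latter result
assumes no continuity, invariance, or approximation guarantee, and it answers
a question of Aziz, Mackenzie, and Suzuki in the negative. It implies an
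$\Omega(n)$ approximation lower bound for anonymous strategyproof mechanisms
that select $k\ge4$ agents as hosts and obey Luce's choice axiom. In Euclidean
spaces of dimension at least two, every weight fails already for $k\ge3$.

We also bound the failure of the Random-Anchor Volume mechanism on the line.
For every $k$, a misreport can at best halve an agent's expected distance, and
this factor is approached as $k$ grows.
\end{abstract}

\section*{Generative AI disclosure}

This paper, including its proofs, was produced by an AI system. It has not
been verified by a human.

\tableofcontents

\section{Introduction}\label{sec:introduction}

A planner who wants to open $k$ facilities near their users usually has to ask
the users where they are. Each of them cares about her distance to the nearest
facility and will misreport if this reduces it. When payments are unavailable,
the planner must accept some loss in total distance in exchange for honest
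reports. Measuring this loss is the subject of approximate mechanism design
without money \cite{PT13}.

For one facility on the line, the median is optimal and strategyproof. For
two, deterministic strategyproof mechanisms lose a factor linear in the number
$n$ of agents \cite{LSWZ10}. For three or more, deterministic anonymous ones
have no bounded ratio at all \cite{FT14}.

Randomized mechanisms have overcome these barriers by \emph{proportional
sampling}: each set of $k$ reports receives a weight, and one set is drawn
with probability proportional to its weight. The Proportional Mechanism of Lu,
Sun, Wang, and Zhu \cite{LSWZ10} and the Global Pair mechanism of Ma and Peng
\cite{MP26} weight a pair by its distance. The Random-Anchor Volume mechanism
$\RAV_k$ of Aziz, Mackenzie, and Suzuki \cite{AMS26} and the Product-Gap
mechanism of Jia \cite{Jia26} weight the reports $z_1\le\dots\le z_k$ by the
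\emph{gap product}
\[
 \Delta(z_1,\dots,z_k)=\prod_{j=1}^{k-1}(z_{j+1}-z_j).
\]
In each pair of mechanisms, the first begins by drawing a uniformly random
agent, the \emph{anchor}, while the second draws the whole set at once. Both
gap-product mechanisms have approximation ratio $O(k)$. Both are strategyproof
in expectation for $k=3$ and manipulable for every $k\ge4$.

The gap product looks like one design among many. One could take its powers,
treat inner and outer gaps differently, multiply all pairwise distances, or
add a small correction aimed at the known manipulations. This suggests a
converse to the results above: \emph{which weights does strategyproofness
allow?}

\subsection{Our contribution}

A \emph{weight} is a symmetric function of $k$ locations that is positive when
they are distinct and zero otherwise. A \emph{weighted mechanism} samples
proportionally to a weight, with an anchor, without one, or by a fixed lottery
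between these two versions. Strategyproofness always means strategyproofness
in expectation for every population size. Our first theorem concerns
\emph{invariant} weights, which change only by a constant factor when the line
is translated or rescaled.

\begin{mainthm}[Uniqueness of the gap product]\label{thm:unique}
For three facilities on the line, a weighted mechanism with an invariant
weight is strategyproof if and only if the weight is a constant multiple of
$\Delta$.
\end{mainthm}

The ``if'' direction is due to \cite{AMS26,Jia26}. The converse makes no
assumption about social cost, so within this class a constant approximation
ratio is a consequence of truthfulness.

Our second theorem drops invariance. It also covers \emph{anchor-aware}
weights, which may treat the anchor differently from the other selected
reports. Put $k_1=3$, and $k_D=2$ for $D\ge2$.

\begin{mainthm}[Truthfulness boundary for all weights]\label{thm:boundary}
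Consider $k>k_D$ facilities in Euclidean $\R^D$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every weighted mechanism is manipulable.
\item If the weight may depend on $n$, no weighted mechanism is strategyproof
with an approximation ratio bounded independently of $n$.
\item If $k>k_D+1$, both statements also hold for anchor-aware weights.
\end{enumerate}
\end{mainthm}

The threshold in (a) and (b) is exact, since the mechanisms cited above handle
$k=k_D$. Aziz, Mackenzie, and Suzuki close their paper by asking whether some
other function of the sorted locations can replace $\Delta$ in $\RAV_k$ and
give a truthful constant approximation for $k\ge4$.
Theorem~\ref{thm:boundary} shows that none can.

The two theorems have an axiomatic form that does not mention weights. A
\emph{selection mechanism} opens the facilities at the reports of a random set
of $k$ agents. It is \emph{consistent} if conditioning on some agents not
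being selected has the same effect as deleting them.

\begin{mainthm}[Consistent mechanisms]\label{thm:consistent}
Consider an anonymous, consistent, strategyproof selection mechanism in
$\R^D$. If $k>k_D$, its approximation ratio is $\Omega(n)$. If $D=1$, $k=3$,
the mechanism is invariant, and its ratio is $o(n)$, then it is Product-Gap.
\end{mainthm}

Since no weight removes the manipulations of $\RAV_k$, we finally ask how
profitable they can be. The \emph{incentive ratio} of a mechanism is the
supremum of the factors by which a misreport can reduce an agent's expected
cost.

\begin{mainthm}[Incentive ratio]\label{thm:ratio}
For every $k\ge4$, the incentive ratio of $\RAV_k$ on the line is at least
$2-\frac{2}{k-2}$ and at most $2$.
\end{mainthm}

\subsection{Related work}

The closest papers are \cite{AMS26} and \cite{Jia26}. The former proves that
$\RAV_k$ is a $4(k-1)$-approximation and is strategyproof exactly for $k\le3$.
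The latter proves the same boundary and a tight ratio of $2k$ for Product-Gap.
Their negative results are explicit profiles for the single weight $\Delta$.

We borrow several devices from them. The four sums $Z,A,U,B$ and the idea of
fixing the anchor by placing a crowd at one point come from \cite{AMS26}. Our
profiles in Sections~\ref{sec:four} and~\ref{sec:lower} are variants of the
counterexample in that paper, which combines a crowd at the deviator's
location with geometrically spaced groups. The expression $\Psi$ below appears
in both papers, where its nonnegativity is a sufficient condition for
truthfulness. Both also change $k$ by adding distant reports. Our main new
step shows that an arbitrary truthful weight must resemble $\Delta$ somewhere,
closely enough for such a counterexample to apply.

For two facilities, the Proportional Mechanism is strategyproof in every
metric space \cite{LSWZ10}, and Global Pair is strategyproof in every
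Ptolemaic space, including $\R^D$ \cite{MP26}. Lotteries between the two
achieve ratio $11/3$ on Ptolemaic spaces \cite{MP26} and about $3.519$ on the
line \cite{Jia26}. These lotteries are weighted mechanisms in our sense. For
general $k$, Fotakis and Tzamos obtain ratio $n$ on the line with facilities
placed away from the reports \cite{FT16}, and ratio $4k$ when a selected agent
can be forced to use her own facility \cite{FT10}. Our impossibility results
cover neither approach.

Characterizations of strategyproof rules for one facility include Moulin's
theorem \cite{Mou80} and, among randomized rules, that of Random Rank
\cite{ALSW22}. Our consistency condition is Luce's choice axiom \cite{Luce59}
applied to sets of agents, and the passage from the axiom to weights follows
his argument. The incentive ratio was introduced for markets by Chen, Deng,
and Zhang \cite{CDZ11}. Our upper bound on it uses the observation in
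\cite{AMS26} that $\RAV_k$ is a form of volume sampling, together with the
standard description of volume sampling by elementary symmetric polynomials
\cite{DRVW06}.

\paragraph{Road map.}
Section~\ref{sec:model} fixes notation. Section~\ref{sec:mechanisms} defines
weighted mechanisms and reduces their incentives to one inequality, whose
consequences are drawn in Section~\ref{sec:rigidity}, ending with
Theorem~\ref{thm:unique}. Section~\ref{sec:boundary} proves
Theorems~\ref{thm:boundary} and~\ref{thm:consistent}, and
Section~\ref{sec:ratio} proves Theorem~\ref{thm:ratio}.

\section{Preliminaries}\label{sec:model}

A finite set $N$ of $n\ge k$ agents has a profile $\mathbf x=(x_i)_{i\in N}$
of locations in $\R^D$, with Euclidean norm $|\cdot|$. A mechanism maps every
profile to a random nonempty set $F$ of at most $k$ facilities. An agent at
$t$ pays $d(t,F)=\min_{f\in F}|t-f|$. The social cost is
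$\SC(\mathbf x,F)=\sum_i d(x_i,F)$, and its minimum over $F$ is
$\OPT_k(\mathbf x)$. The \emph{approximation ratio} $\alpha(n)$ is the least
$\alpha$ such that the expected social cost is at most $\alpha\OPT_k$ on all
profiles with at most $n$ agents. It is infinite if no such $\alpha$ exists.

\begin{definition}[Incentives]
Fix an agent at $t$ and the reports of the others, and let $C_z$ be her
expected cost when she reports $z$. The \emph{incentive ratio} is the least
$\rho\ge1$ such that $C_t\le\rho\,C_r$ in every such situation and for every
$r$. The mechanism is \emph{strategyproof} if this ratio is $1$, and
\emph{manipulable} otherwise.
\end{definition}

We list sets and points together as arguments of a symmetric function, as in
$\Delta(X,t)$, keeping repetitions. We put $\Delta(X)=1$ when $|X|\le1$.

For a nonempty finite $X\subset\R$ and $t\notin X$, let $a$ and $b$ be the
distances from $t$ to the nearest points of $X$ on its left and right, with
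value $\infty$ if there is none. Define $R(t,X)=(1/a+1/b)^{-1}$, and let
$R(t,X)=0$ for $t\in X$. Inserting $t$ either splits a gap or adds one at an
end, so
\begin{equation}\label{eq:insert}
 \Delta(X,t)=\Delta(X)\,R(t,X),\qquad
 \tfrac12\,d(t,X)\le R(t,X)\le d(t,X).
\end{equation}

\section{Weighted mechanisms}\label{sec:mechanisms}

A \emph{$k$-point weight} on $J\subseteq\R^D$ is a symmetric function
$\phi:J^k\to[0,\infty)$ that is positive exactly on tuples of distinct points.
The domain is $J=\R^D$ unless stated otherwise.

\medskip\noindent\textbf{Description of the mechanisms.}
If fewer than $k$ distinct locations are reported, a facility is opened at
each of them. This is the \emph{fallback rule}. Otherwise, facilities are
opened at the reports of $k$ agents chosen in one of two ways.
\begin{enumerate}
\item The \emph{global} version draws a $k$-set $S\subseteq N$ with
probability proportional to $\phi(\mathbf x_S)$.
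\item The \emph{anchored} version draws $a\in N$ uniformly, and then a
$(k-1)$-set $S\subseteq N\setminus\{a\}$ with probability proportional to
$\phi(x_a,\mathbf x_S)$.
\end{enumerate}
A \emph{weighted mechanism} runs the global version with a fixed probability
$\beta\in[0,1]$, and otherwise runs the anchored version with the same weight.
For $\phi=\Delta$, the case $\beta=0$ is $\RAV_k$ and the case $\beta=1$ is
Product-Gap. An \emph{anchor-aware weight} need only be symmetric in its last
$k-1$ arguments, and is used with $\beta=0$.

The condition on the zeros of $\phi$ excludes nothing useful. If $\phi$
vanished on $k$ distinct points, the lottery would be undefined on the profile
formed by those points. If it were positive on a tuple with a repetition, we
could extend the tuple to a profile with exactly $k$ distinct locations. The
mechanism would then have positive expected cost although $\OPT_k=0$.

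\subsection{The incentive inequality in a large population}

Let $P$ be a set of at most $k-1$ \emph{pinned} locations, regarded as already
open, and put $m=k-|P|$. For an anchor-aware weight, one point of $P$ is
designated as the anchor. Let $\mu$ assign nonnegative masses to finitely many
locations, and write $\mu^S=\prod_{x\in S}\mu_x$. For locations $t$ and $r$,
define
\begin{align*}
 Z&=\sum_{|S|=m}\mu^S\phi(P,S),&
 A&=\sum_{|S|=m}\mu^S\phi(P,S)\,d(t,P\cup S),\\
 U(z)&=\sum_{|T|=m-1}\mu^T\phi(P,T,z),&
 B&=\sum_{|T|=m-1}\mu^T\phi(P,T,r)\,d(t,P\cup T\cup\{r\}),
\end{align*}
where $S$ and $T$ range over sets of locations. Put
\[
 \Psi_P=BZ-A\bigl(U(r)-U(t)\bigr).
\]
We write $Z_P$ when the pinned set must be shown.

Suppose that $\mu$ counts the agents other than a deviator at $t$, and that
$Z>0$. Then $P=\emptyset$ describes the global version, and $P=\{p\}$
describes the anchored version given that the anchor is another agent, located
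at $p$. In both cases,
\begin{equation}\label{eq:difference}
 C_r-C_t=\frac{A+B}{Z+U(r)}-\frac{A}{Z+U(t)}
 =\frac{\Psi_P+BU(t)}{(Z+U(r))(Z+U(t))}.
\end{equation}

\begin{definition}
A weight, possibly anchor-aware, is \emph{admissible on $J$} if $\Psi_P\ge0$
whenever $P\ne\emptyset$ and $P$, $t$, $r$, and the support of $\mu$ lie in
$J$.
\end{definition}

We allow a mechanism to use a different weight $\phi_n$ for each population
size. A weight $\phi$ is a \emph{limit} of $(\phi_n)$ if, on each finite set
of locations, some subsequence converges to $\phi$. A weight that does not
depend on $n$ is its own limit.

\begin{lemma}[Large populations]\label{lem:large}
Let $k\ge3$. If a weighted mechanism with weights $(\phi_n)$ is strategyproof,
then every limit $\phi$ is admissible on $\R^D$. The same holds for
anchor-aware weights.
\end{lemma}

\begin{proof}
We first note that a large mass pins its location. Let $m\ge2$ and $p\notin P$.
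Each of $Z,A,U(z),B$ is affine in $M=\mu_p$, and the coefficient of $M$ is the
corresponding sum for $P\cup\{p\}$. Hence
\begin{equation}\label{eq:pin}
 \Psi_P=M^2\,\Psi_{P\cup\{p\}}+O(M),\qquad Z_P=M Z_{P\cup\{p\}}+O(1)
 \qquad(M\to\infty).
\end{equation}
It therefore suffices to prove $\Psi_{\{p\}}\ge0$. Since $\Psi_{\{p\}}$ is a
polynomial in the masses, we may assume that the support $X$ of $\mu$ contains
$p$ and has at least $k$ points.

Suppose first that the total mass $|\mu|$ is $1$. Place the $n-1$ other agents
on $X$, with $n_x$ of them at $x$ and $n_x/n\to\mu_x$. Pass to a subsequence
along which $\phi_n\to\phi$ on $X\cup\{t,r\}$. For these profiles, $Z$ and $A$
scale as $n^m$, while $U$ and $B$ scale as $n^{m-1}$. Thus $n$ times the
difference \eqref{eq:difference} tends to $\Psi_P/Z_P^2$, evaluated at $\mu$
and $\phi$. In the anchored version, the deviator is herself the anchor with
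probability $1/n$, and her misreport then costs her at most $|t-r|$.
Strategyproofness therefore gives
\[
 \beta\,|\mu|\,\frac{\Psi_\emptyset}{Z_\emptyset^2}
 +(1-\beta)\Bigl(|t-r|+\sum_{x\in X}\mu_x
 \frac{\Psi_{\{x\}}}{Z_{\{x\}}^2}\Bigr)\ge0,
\]
where the first term is absent for anchor-aware weights.

The left-hand side is unchanged when $\mu$ is scaled, so we can drop the
assumption $|\mu|=1$. Divide by $M=\mu_p$ and let $M\to\infty$. The quantities
$\Psi_{\{p\}}$ and $Z_{\{p\}}$ do not depend on $M$. By \eqref{eq:pin}, the
terms with $x\ne p$ vanish in the limit, and the whole expression tends to
$\Psi_{\{p\}}/Z_{\{p\}}^2$.
\end{proof}

\section{Rigidity of strategyproof weights}\label{sec:rigidity}

Two kinds of deviation constrain an admissible weight from opposite sides. If
the weight grows too quickly as a report moves away from the others, an
isolated agent exaggerates. If two nearby reports receive too much weight, an
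agent in a crowd steps slightly aside. All weights in this section are
symmetric.

\subsection{Two deviations}

\begin{lemma}[Moving one report]\label{lem:slide}
Let $\phi$ be admissible on an open convex set $J$, let $P\subset J$ have
$k-1$ points, and put $w(x)=\phi(P,x)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $|t-r|<d(t,P)$, then $w(t)\ge\bigl(1-|t-r|/d(t,P)\bigr)w(r)$. In
particular, $w$ is continuous on $J\setminus P$.
\item If $p$ is a nearest point of $P$ to $y\in J$, and $x$ lies strictly
between $p$ and $y$, then
\[
 \frac{w(x)}{|x-p|}\ge\frac{w(y)}{|y-p|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be a unit mass at $z\notin P$. After division by $w(z)$, the
inequality $\Psi_P\ge0$ reads
\[
 |t-r|\,w(r)\ge d(t,P\cup\{z\})\bigl(w(r)-w(t)\bigr).
\]
Letting $z$ tend to a point of $P$ gives the inequality in (i). Applying it
also with $t$ and $r$ exchanged gives continuity.

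For (ii), every point $z$ of the segment from $x$ to $y$ has $d(z,P)=|z-p|$.
Apply (i) along a subdivision of this segment, take logarithms, and let the
mesh tend to zero. This yields
$\log w(y)-\log w(x)\le\int_{|x-p|}^{|y-p|}du/u$.
\end{proof}

\begin{lemma}[Stepping out of a crowd]\label{lem:crowd}
Let $\phi$ be admissible on $J$, let all locations lie in $J$, and let
$1\le|P|\le k-2$. With $V=\sum_{|T|=m-2}\mu^T\phi(P,T,t,r)$, we have
\begin{equation}\label{eq:crowd}
 AV\le|t-r|\,U(t)\,U(r).
\end{equation}
In particular, if $|P|=k-2$ and $y\ne z$, then
\begin{multline}\label{eq:pair}
 \phi(P,t,r)\,\phi(P,y,z)\,d(t,P\cup\{y,z\})\\
 \le|t-r|\,\bigl(\phi(P,t,y)+\phi(P,t,z)\bigr)
 \bigl(\phi(P,r,y)+\phi(P,r,z)\bigr).
\end{multline}
\end{lemma}

\begin{proof}
Add mass $M$ at $t$. Sets containing $t$ have cost zero, so $A$ and $B$ do not
change. Neither does $U(t)$, because $\phi$ vanishes on repetitions. The sum
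$Z$ increases by $MU(t)$, and $U(r)$ increases by $MV$. Hence $\Psi_P$ changes
by $M(BU(t)-AV)$. Since $M$ is arbitrarily large, $AV\le BU(t)$. Now use
$B\le|t-r|U(r)$. Taking unit masses at $y$ and $z$ gives \eqref{eq:pair}.
\end{proof}

\subsection{A local upper bound}

Inequality \eqref{eq:pair} bounds the weight of a cluster by the weights of
smaller clusters. Iterating it produces the gap product.

\begin{lemma}\label{lem:bounded}
Let $k\in\{3,4\}$, and let $\phi$ be a $k$-point weight that is admissible on
an open interval $J$. There are a compact interval $I\subset J$ of positive
length and a constant $K$ such that $\phi\le K\Delta$ on $I^k$.
\end{lemma}

\begin{proof}
Inside $J$, choose $I=[u,u+\ell]$, the point $e=u+2\ell$, and a set $Y$ of $k$
points to the right of $u+4\ell$. Throughout, $X\subset I$ and $Y'\subseteq Y$
are sets with $|X|+|Y'|=k$.

We claim that, for some $c>0$,
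\begin{equation}\label{eq:lower}
 \phi(X,Y')\ge c\,\Delta(X)\qquad\text{whenever }|X|\le2.
\end{equation}
For $|X|\le1$, this follows from positivity, continuity, and compactness. For
$X=\{x<x'\}$, the point of $\{x\}\cup Y'$ nearest to $e$ is $x$.
Lemma~\ref{lem:slide}(ii) gives
\[
 \frac{\phi(x,x',Y')}{x'-x}\ge\frac{\phi(x,e,Y')}{e-x},
\]
and the right-hand side is positive and continuous in $x\in I$.

We now show by induction on $j=|X|\ge1$ that $\phi(X,Y')\le K_j\Delta(X)$ for
some constant $K_j$. The case $j=1$ again follows from compactness. For
$j\ge2$, let $t,r$ be a closest pair in $X$, put $X_0=X\setminus\{t,r\}$, and
choose distinct $y,z\in Y\setminus Y'$. Apply \eqref{eq:pair} with
$P=X_0\cup Y'$. Since $|X_0|\le2$, the bound \eqref{eq:lower} and the
induction hypothesis give
\[
 \phi(X,Y')\le\frac{4K_{j-1}^2}{c}\cdot|t-r|\,\Delta(X_0,r)\cdot
 \frac{\Delta(X_0,t)}{\Delta(X_0)\,d(t,P\cup\{y,z\})}.
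\]
By \eqref{eq:insert}, $|t-r|\Delta(X_0,r)\le2\Delta(X)$. If $X_0$ is empty,
the last fraction is at most $1/\ell$. Otherwise the distance in its
denominator is $d(t,X_0)$, and the fraction is at most $1$ by
\eqref{eq:insert}. This completes the induction, and $j=k$ gives the lemma.
\end{proof}

\subsection{Uniqueness for three facilities}

Formally, a weight on the line is \emph{invariant} if, for each map
$g(x)=\lambda x+c$ with $\lambda>0$, there is a number $\chi(g)$ such that
$\phi(gX)=\chi(g)\phi(X)$ for all $X$.

\begin{restated}{thm:unique}
For three facilities on the line, a weighted mechanism with an invariant
weight is strategyproof if and only if the weight is a constant multiple of
$\Delta$.
\end{restated}

\begin{proof}
For $k=3$ and $\phi=\Delta$, the anchored version is strategyproof by
\cite[Theorem~1]{AMS26}, and the global version by \cite[Theorem~5]{Jia26}. So
is every fixed lottery between them.

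Conversely, suppose that the mechanism is strategyproof. Its weight $\phi$ is
admissible by Lemma~\ref{lem:large}. The map $\chi$ is a homomorphism into the
positive reals, and every translation is a commutator of a translation and
$x\mapsto2x$. Hence $\chi=1$ on translations, and $\phi/\Delta$ is a function
$h(a,b)$ of the two gaps. Applying Lemma~\ref{lem:slide}(ii) to the two outer
points shows that $h$ is nonincreasing in each variable.

Invariance gives a constant $\theta$ with $h(a/2,b/2)=\theta h(a,b)$.
Monotonicity implies $\theta\ge1$. By Lemma~\ref{lem:bounded}, $h$ is bounded
for small gaps, so $\theta=1$. For any $(a,b)$ and $(a',b')$ and all large
$j$, we obtain
\[
 h(a,b)=h(2^{-j}a,2^{-j}b)\ge h(a',b').
\]
Thus $h$ is constant.
\end{proof}

\section{The truthfulness boundary for arbitrary weights}\label{sec:boundary}

Without invariance, the preceding argument does not make $\phi/\Delta$
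constant. We instead look near a configuration where this quotient is almost as
large as possible among configurations with a distant last point. Moving
reports inward can hardly decrease the quotient, so it is almost constant on a
large family of configurations there. We then fit a manipulation into that
family.

\subsection{Finding the gap product at a small scale}

\begin{lemma}\label{lem:flat}
Let $\phi$ be a four-point weight that is admissible on an open interval $J$,
let $h=\phi/\Delta$, and let $0<\varepsilon<1/2$. There are $H>0$,
$\delta\in(0,\varepsilon]$, and an interval $[p,p+\ell]\subset J$ with
$\ell>0$ such that, for all $0<a<b<c\le\ell$,
\begin{align}
 h(p,p+a,p+b,p+c)&\ge(1-\varepsilon)^3H,\label{eq:flat-lower}\\
 h(p,p+a,p+b,p+c)&\le(1+\varepsilon)H
 \qquad\text{if }b\le\delta c.\label{eq:flat-upper}
\end{align}
\end{lemma}

\begin{proof}
Take $I$ from Lemma~\ref{lem:bounded}. Consider four points of $I$ and measure
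positions from the leftmost, so that they are $0<x<y<z$. Suppose that $y\ge2x$
and $z\ge2y$, and let $0<a<b<c\le x$. Move $x$ to $a$, then $y$ to $b$, and
then $z$ to $c$. At the start of these moves, a nearest other point is $0$,
$a$, and $b$, respectively. Three applications of Lemma~\ref{lem:slide}(ii)
give
\[
 \phi(0,a,b,c)\ge\phi(0,x,y,z)\cdot\frac ax\cdot\frac{b-a}{y-a}
 \cdot\frac{c-b}{z-b}.
\]
Consequently,
\begin{equation}\label{eq:three-slides}
 h(0,a,b,c)\ge\frac{\phi(0,x,y,z)}{xyz}
 =h(0,x,y,z)\Bigl(1-\frac xy\Bigr)\Bigl(1-\frac yz\Bigr).
\end{equation}

Let $H_\delta$ be the supremum of $h$ over all $x_1<x_2<x_3<x_4$ in $I$ with
\begin{equation}\label{eq:far}
 x_3-x_1\le\delta(x_4-x_1).
\end{equation}
It is finite by the choice of $I$, and it decreases to a limit $H$ as
$\delta\downarrow0$. One application of \eqref{eq:three-slides} shows that
$H>0$.

Choose $\delta\le\varepsilon$ with $H_\delta\le(1+\varepsilon)H$, and choose a
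configuration satisfying \eqref{eq:far} with $h\ge(1-\varepsilon)H$. Move
$x_1$ toward $x_2$ until $x_2-x_1\le\delta(x_3-x_1)$. This preserves
\eqref{eq:far}, and it does not decrease $h$, by Lemma~\ref{lem:slide}(ii).
Set $p=x_1$ and $\ell=x_2-x_1$. Then \eqref{eq:three-slides} gives
\eqref{eq:flat-lower}, and the definition of $H_\delta$ gives
\eqref{eq:flat-upper}.
\end{proof}

\subsection{A four-facility deviation for every weight}\label{sec:four}

\begin{proposition}\label{prop:line}
No four-point weight is admissible on an open interval.
\end{proposition}

\begin{proof}
Suppose that $\phi$ is admissible. Fix $\varepsilon\in(0,1/2)$ and apply
Lemma~\ref{lem:flat}. Let $q\ge3$ be an integer, let $L\ge2/\delta$, and let
$0<s<1$. Choose the origin and the unit of length so that
$[p,p+\ell]=[0,L^q]$. This multiplies $h$ and $H$ by a common constant and
does not affect \eqref{eq:crowd}.

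Take $P=\{0\}$, $t=1$, and $r=1+s$. Put mass $3/2$ at the point $2$, and mass
$1/(qL^j)$ at the point $L^j$ for $1\le j\le q$.

Every configuration in $A$ or $V$ has leftmost point $0$, so
\eqref{eq:flat-lower} applies to it. For $z\in\{t,r\}$, the configurations in
$U(z)$ are $(0,z,2,L^j)$ and $(0,z,L^i,L^j)$ with $i<j$, so
\eqref{eq:flat-upper} applies to them. Let a superscript $\Delta$ indicate
that a sum is computed with the weight $\Delta$. Then \eqref{eq:crowd} implies
\begin{equation}\label{eq:test}
 (1-\varepsilon)^6A^\Delta\,\frac{V^\Delta}{s}
 \le(1+\varepsilon)^2\,U^\Delta(t)\,U^\Delta(r).
\end{equation}

This holds for all $q,L,s$ as above. As $L\to\infty$, the mass of a selected
point $L^j$ times the gap on its left tends to $1/q$. The choices of $i$ such
points therefore contribute $W_i=\binom qi q^{-i}$ in total, and $W_i\to1/i!$
as $q\to\infty$. Splitting each sum according to whether $2$ is selected gives
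the following limits. Every configuration in $A$ has cost $1$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Sum & As $L\to\infty$ & Then as $q\to\infty$ and $s\to0$\\
\midrule
$A^\Delta$ & $\frac32\cdot2W_2+W_3$ & $5/3$\\
$V^\Delta/s$ & $\frac32(1-s)+W_1$ & $5/2$\\
$U^\Delta(t)$ & $\frac32W_1+W_2$ & $2$\\
$U^\Delta(r)$ & $\frac32(1-s^2)W_1+(1+s)W_2$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
Thus \eqref{eq:test} yields $25(1-\varepsilon)^6\le24(1+\varepsilon)^2$, which
is false for small $\varepsilon$.
\end{proof}

\subsection{Three facilities in higher dimensions}

Off the line, the two deviations conflict already for three points. One
requires the weight of a shrinking triangle to vanish quadratically, and the
other prevents this for equilateral triangles.

\begin{proposition}\label{prop:plane}
For $D\ge2$, no three-point weight is admissible on an open ball
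$J\subset\R^D$.
\end{proposition}

\begin{proof}
Suppose that $\phi$ is admissible. Choose a small closed ball $I\subset J$ and
a three-point set $Y\subset J$ whose distance from $I$ exceeds the diameter of
$I$. By Lemma~\ref{lem:slide}(i), the values $\phi(x,y,z)$ for $x\in I$ and
distinct $y,z\in Y$ lie between two positive constants.

Write $Y=\{y',y,z\}$ in any order. For $t,r\in I$, inequality \eqref{eq:pair}
with $P=\{y'\}$ gives $\phi(y',t,r)\le K|t-r|$ for a constant $K$. For
distinct $x,t,r\in I$, the same inequality with $P=\{x\}$ then gives
\[
 \phi(x,t,r)\,\phi(x,y,z)\,|t-x|\le4K^2\,|t-r|\,|t-x|\,|r-x|.
\]
Let $T_\rho$ be an equilateral triangle of side $\rho$, concentric with $I$
and of fixed orientation. We have shown that $\phi(T_\rho)/\rho^2$ is bounded
for small $\rho$.

Now pass from $T_\rho$ to $T_{(1+\eta)\rho}$ by moving the vertices outward
one at a time. Each moves by $\eta\rho/\sqrt3$ and starts at distance at least
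$\rho$ from the other two. Lemma~\ref{lem:slide}(i) gives
\[
 \phi(T_\rho)\ge\bigl(1-\eta/\sqrt3\bigr)^3\,\phi(T_{(1+\eta)\rho}).
\]
Since $\sqrt3<2$, we can fix a small $\eta>0$ with
$(1-\eta/\sqrt3)^3(1+\eta)^2>1$. Then $\phi(T_\rho)/\rho^2$ grows
geometrically as $\rho$ is repeatedly divided by $1+\eta$, a contradiction.
\end{proof}

\subsection{Extending to more facilities and population-dependent weights}

\begin{lemma}\label{lem:compact}
If a weighted mechanism with weights $(\phi_n)$, possibly anchor-aware, has
bounded approximation ratio, then the weights can be rescaled, without
changing the mechanism, so that they have a limit.
\end{lemma}

\begin{proof}
Consider a version, global or anchored, that is run with positive probability.
It too has bounded ratio. Fix a set $S$ of $k$ locations, distinct points
$p,x\in S$, and $y\notin S$. Let $S'=(S\setminus\{x\})\cup\{y\}$.

Put one agent at $y$ and divide the other $n-1$ as evenly as possible among
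the points of $S$, with $n_x$ at $x$. The optimum is at most $d(y,S)$, whereas
every possible outcome other than $S$ costs $\Omega(n)$. Hence the outcome is
$S$ with probability $1-O(1/n)$. In the anchored version, this remains true
conditional on the anchor being at $p$, an event whose probability tends to
$1/k$. In either case, the odds of $S'$ against $S$ are
$\phi_n(S')/(n_x\phi_n(S))$. Thus $\phi_n(S')/\phi_n(S)$ is bounded in $n$.
Exchanging the roles of $x$ and $y$ bounds its reciprocal.

Normalize $\phi_n$ to equal $1$ on a reference set. For anchor-aware weights,
do so separately for each anchor location $p$, using a reference set
containing $p$. Every set is reached from the reference set by finitely many
swaps, which fix $p$ in the anchor-aware case. So each value $\phi_n(S)$ stays
in a compact subinterval of $(0,\infty)$. By Tychonoff's theorem, the sequence
has a cluster point in the product of these intervals. This cluster point is
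the required limit.
\end{proof}

\begin{restated}{thm:boundary}
Let $k>k_D$. In $\R^D$, every weighted mechanism is manipulable. If the weight
may depend on $n$, no weighted mechanism is strategyproof with bounded
approximation ratio. For $k>k_D+1$, both statements hold for anchor-aware
weights.
\end{restated}

\begin{proof}
By Lemmas~\ref{lem:large} and~\ref{lem:compact}, a counterexample to any of
these statements gives an admissible $\phi$ on $\R^D$. Let $J$ be an open ball
of diameter $1$, and let $Q$ be a set of $k-k_D-1$ points at distance greater
than $1$ from $J$. In the anchor-aware case, $Q$ is nonempty, and we designate
one of its points as the anchor.

In all cases, $\phi(Q,\cdot)$ is a symmetric $(k_D+1)$-point weight on $J$. If
$t\in J$ and $\emptyset\ne P\subset J$, then $t$ is closer to $P$ than to $Q$.
So $\Psi_P$ for the new weight equals $\Psi_{P\cup Q}$ for $\phi$, and the new
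weight is admissible on $J$. This contradicts Proposition~\ref{prop:line} if
$D=1$, and Proposition~\ref{prop:plane} if $D\ge2$.
\end{proof}

\subsection{From weights to consistent mechanisms}

A \emph{selection mechanism} is defined for every finite population. It uses
the fallback rule when fewer than $k$ distinct locations are reported.
Otherwise it draws a $k$-set $\mathcal S$ of agents and opens facilities at
their reports. It is \emph{anonymous} if renaming the agents renames the
lottery accordingly. On the line, it is \emph{invariant} if increasing affine
maps of the profile leave the law of $\mathcal S$ unchanged. It is
\emph{consistent} if
\[
 \Pr\nolimits_N(\mathcal S=S)
 =\Pr\nolimits_N(\mathcal S\subseteq N')\,\Pr\nolimits_{N'}(\mathcal S=S)
\]
whenever $S\subseteq N'\subseteq N$ and the agents of $N'$, keeping their
reports, occupy at least $k$ locations. The global version of every weight is
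anonymous and consistent.

\begin{restated}{thm:consistent}
An anonymous, consistent, strategyproof selection mechanism in $\R^D$ has
approximation ratio $\Omega(n)$ if $k>k_D$. If $D=1$, $k=3$, the mechanism is
invariant, and its ratio is $o(n)$, then it is Product-Gap.
\end{restated}

\begin{proof}
Suppose that the ratio is not $\Omega(n)$. We show that the mechanism is the
global version of a weight.

First, a set $S$ with a repeated location has probability zero. Otherwise
choose $N'$ with $S\subseteq N'\subseteq N$ that occupies exactly $k$
locations. By consistency, $S$ has positive probability in $N'$, where
$\OPT_k=0$. Then $\alpha(n)=\infty$ for all $n\ge|N'|$.

Second, a set $S$ with distinct locations has positive probability. Otherwise
add $M$ agents at each location of $S$. By consistency, $S$ still has
probability zero. By anonymity, so does every set of agents with the same
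locations. Every outcome therefore misses a location of $S$ and costs
$\Omega(M)$, while the optimum is bounded in $M$. This gives
$\alpha(n)=\Omega(n)$.

Finally, fix $k$ distinct reference locations. Given a profile on $N$, add a
set $S_0$ of $k$ new agents at these locations. For a $k$-set $S\subseteq N$,
define
\[
 \phi(\mathbf x_S)=
 \frac{\Pr_{N\cup S_0}(\mathcal S=S)}{\Pr_{N\cup S_0}(\mathcal S=S_0)}.
\]
By consistency, this quotient can be computed in the population $S\cup S_0$.
By anonymity, it depends only on the locations of $S$. The first two steps
show that $\phi$ is a weight, and consistency shows that
$\Pr_N(\mathcal S=S)$ is proportional to $\phi(\mathbf x_S)$.

The first claim now follows from Theorem~\ref{thm:boundary}. If the mechanism
is invariant, then $\phi(gX)/\phi(gX')=\phi(X)/\phi(X')$ for all $k$-sets
$X,X'$ of locations and every increasing affine map $g$. Thus $\phi$ is
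invariant, and Theorem~\ref{thm:unique} gives the second claim.
\end{proof}

\section{The incentive ratio of Random-Anchor Volume}\label{sec:ratio}

\begin{restated}{thm:ratio}
For every $k\ge4$, the incentive ratio of $\RAV_k$ on the line is at least
$2-\frac2{k-2}$ and at most $2$.
\end{restated}

For the upper bound, we show that $\RAV_k$ would be strategyproof for every
$k$ if agents paid $R(t,F)$ instead of $d(t,F)$. By \eqref{eq:insert}, these
costs differ by a factor of at most $2$.

\subsection{An inequality for volume sampling}

Let $(v_i)$ be a finite family of vectors in a Euclidean space. For an index
set $T$, let $v_T$ be the exterior product of its vectors, so that $\|v_T\|^2$
is their Gram determinant. Define
\[
 Q_j(u,w)=\sum_{|T|=j}\langle v_T\wedge u,\;v_T\wedge w\rangle.
\]

\begin{lemma}\label{lem:volume}
If $m\ge1$ and $Q_{m-1}(u,w)=0$, then
\[
 \Bigl(\sum_{|S|=m}\|v_S\|^2\Bigr)
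 \Bigl(\sum_{|T|=m-1}\|v_T\wedge u\wedge w\|^2\Bigr)
 \ge Q_m(u,u)\,Q_{m-1}(w,w).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\sum_{|T|=j}v_Tv_T^{\top}$ is the $j$th
exterior power of $\sum_iv_iv_i^{\top}$. Every sum in the statement therefore
depends on the family only through the latter operator. Let $\lambda_i\ge0$ be
its eigenvalues. Working in an orthonormal eigenbasis, we may replace the
family by the basis vectors scaled by $\sqrt{\lambda_i}$.

Write $e_j$ for the $j$th elementary symmetric polynomial of the eigenvalues,
with superscripts marking omitted indices and with $e_{-1}=0$. Put
$a_i=e_m^{i}$ and $b_i=e_{m-1}^{i}$. Then
\[
 Q_m(u,u)=\sum_ia_iu_i^2,\qquad Q_{m-1}(u,w)=\sum_ib_iu_iw_i,
\]
and the left-hand side of the lemma equals
$\sum_{i<j}e_m\,e_{m-1}^{ij}\,(u_iw_j-u_jw_i)^2$.

For $i\ne j$, expanding in $\lambda_i$ and $\lambda_j$ gives
\[
 e_m\,e_{m-1}^{ij}-a_ib_j
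 =\lambda_i\bigl((e_{m-1}^{ij})^2-e_m^{ij}\,e_{m-2}^{ij}\bigr),
\]
which is nonnegative by Newton's inequalities. Set
$c_{ij}=\max\{a_ib_j,a_jb_i\}$ for all $i,j$. The left-hand side is thus at
least
\[
 \sum_{i<j}c_{ij}(u_iw_j-u_jw_i)^2
 =\sum_{i,j}c_{ij}u_i^2w_j^2-\sum_{i,j}c_{ij}(u_iw_i)(u_jw_j).
\]
Since $c_{ij}\ge a_ib_j$, the first sum on the right is at least
$Q_m(u,u)Q_{m-1}(w,w)$.

It remains to show that the second sum is nonpositive. Since $b_i=0$ implies
$a_i=0$, we can write $a_i=\rho_ib_i$ with $\rho_i\ge0$. The numbers
$\xi_i=b_iu_iw_i$ sum to zero by hypothesis. Using
$\max\{\rho_i,\rho_j\}
=\int_0^\infty(1-\mathbf 1_{\rho_i\le\tau}\mathbf 1_{\rho_j\le\tau})\,d\tau$,
we find that the second sum equals
\[
 \sum_{i,j}\max\{\rho_i,\rho_j\}\,\xi_i\xi_j
 =-\int_0^\infty\Bigl(\sum_{i:\,\rho_i\le\tau}\xi_i\Bigr)^2d\tau\le0.
 \qedhere
\]
\end{proof}

\subsection{Proof of the upper bound}

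The anchor is independent of the reports, so it suffices to prove
$C_t\le2C_r$ conditional on its identity. If the deviator is the anchor, then
$C_t=0$. Otherwise place the anchor at $0$, and use the sums of
Section~\ref{sec:mechanisms} with $\phi=\Delta$, $P=\{0\}$, and $m=k-1$. If
$Z=0$, a truthful deviator is always selected or is served by the fallback
rule, and again $C_t=0$. Assume that $Z>0$.

Let $v_x\in L^2(\R)$ be the indicator of the segment between $0$ and $x$. For
a finite set $T$ of locations, put $F=T\cup\{0\}$. The vectors $v_x$ with
$x\in T$ span the functions that are constant on each gap of $F$ and vanish
outside the convex hull of $F$. Let $\Pi_T$ be the orthogonal projection onto
the complement of this span. For $x\le y$, subtracting the mean on each gap
gives
\[
 \langle\Pi_Tv_x,\Pi_Tv_y\rangle=
 \begin{cases}
 (x-a)(b-y)/(b-a),&x,y\text{ lie in the same gap }(a,b),\\
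 \min\{d(x,F),d(y,F)\},&x,y>\max F\text{ or }x,y<\min F,\\
 0,&\text{otherwise}.
 \end{cases}
\]
In particular,
\begin{equation}\label{eq:green}
 0\le\langle\Pi_Tv_t,\Pi_Tv_r\rangle\le\|\Pi_Tv_t\|^2=R(t,F).
\end{equation}
We also have
$\langle v_T\wedge u,v_T\wedge w\rangle
=\|v_T\|^2\langle\Pi_Tu,\Pi_Tw\rangle$. Induction using \eqref{eq:insert} then
gives $\|v_T\|^2=\Delta(0,T)$.

Take the family consisting of one vector $v_{x_i}$ for each agent other than
the anchor and the deviator. Let $\widehat A$ and $\widehat B$ be the sums $A$
and $B$ with $R$ in place of $d$. Then
\begin{align*}
 Z&=\sum_{|S|=m}\|v_S\|^2,& \widehat A&=Q_m(v_t,v_t),\\
 U(z)&=Q_{m-1}(v_z,v_z),&
 \widehat B&=\sum_{|T|=m-1}\|v_T\wedge v_t\wedge v_r\|^2.
\end{align*}
By \eqref{eq:green}, $Q_{m-1}(v_t,v_r)=\gamma U(t)$ for some
$\gamma\in[0,1]$. Apply Lemma~\ref{lem:volume} with $u=v_t$ and
$w=v_r-\gamma v_t$. Since $u\wedge w=v_t\wedge v_r$, it yields
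\[
 Z\widehat B\ge\widehat A\bigl(U(r)-\gamma^2U(t)\bigr)
 \ge\widehat A\bigl(U(r)-U(t)\bigr).
\]
Identity \eqref{eq:difference} holds equally for the expected $R$-costs
$\widehat C_t$ and $\widehat C_r$, so $\widehat C_t\le\widehat C_r$. Finally,
\eqref{eq:insert} gives $C_t\le2\widehat C_t\le2\widehat C_r\le2C_r$. \qed

\subsection{Proof of the lower bound}\label{sec:lower}

Put $m=k-2\ge2$. Fix integers $M\ge1$, $L\ge2$, and $q\ge m$, and a number
$\varepsilon>0$. The deviator is at $t=1$, together with $M$ other agents. For
$1\le j\le q$, place $L^j$ agents at $-\varepsilon L^{-j}$. Place two further
groups at $0$ and $2$.

Let the size of the group at $0$ tend to infinity, and then that of the group
at $2$. In the limit, the anchor is at $0$, a facility opens at $2$, and $m$
further reports are drawn proportionally to the gap product. Costs are
bounded, so expected costs converge to those of this limiting lottery.

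The choices of $i$ negative reports, together with the anchor, have total gap
product $\varepsilon^iE_i$. Here $E_i$ does not depend on $\varepsilon$, and
$E_i\to\binom qi$ as $L\to\infty$. When the deviator reports $1+s$ with
$0\le s<1$, the outcomes are as follows.
\begin{center}
\begin{tabular}{@{}llc@{}}
\toprule
Selected reports in $(0,2)$ & Total weight & Deviator's cost\\
\midrule
None & $2\varepsilon^mE_m$ & $1$\\
One of the $M$ others & $M\varepsilon^{m-1}E_{m-1}$ & $0$\\
The deviator & $(1-s^2)\varepsilon^{m-1}E_{m-1}$ & $s$\\
The deviator and one other & $Ms(1-s)\varepsilon^{m-2}E_{m-2}$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The truthful report is the case $s=0$. For $r=1+s$ with $s>0$, we obtain
\[
 \lim_{M\to\infty}\frac{C_t}{C_r}
 =\frac{2E_m}{E_{m-1}}\cdot
 \frac{\varepsilon E_{m-1}+s(1-s)E_{m-2}}{2\varepsilon E_m+s(1-s^2)E_{m-1}}.
\]
As $\varepsilon\to0$, this tends to $2E_mE_{m-2}/((1+s)E_{m-1}^2)$. Letting
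$s\to0$, then $L\to\infty$, and then $q\to\infty$ gives
$2(m-1)/m=2-2/(k-2)$. \qed

\section{Discussion}

The boundary at three facilities on the line, found in \cite{AMS26,Jia26} for
the gap product, cannot be crossed by any symmetric weight. At the boundary,
the gap product is the only invariant strategyproof weight. Beyond it,
$\RAV_k$ combines its known $O(k)$ approximation with an incentive ratio of at
most $2$.

\bigskip
\noindent\textbf{The value of the anchor.}
By Theorem~\ref{thm:boundary}(c), letting the weight distinguish the anchor
gains at most one facility. We have not determined whether it gains one. The
open cases are $k=4$ on the line and $k=3$ in higher dimensions. Our proof
does not reach the first case because Lemma~\ref{lem:flat} moves the leftmost
point, which later serves as the anchor.

\bigskip
\noindent\textbf{Mechanisms outside the weighted class.}
Our results are not lower bounds for arbitrary mechanisms. They identify what
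a truthful constant approximation for $k\ge4$ on the line must give up. If it
is an anonymous selection mechanism, then agents who are not selected must
sometimes influence the choice among the others, by
Theorem~\ref{thm:consistent}. Weights that depend on the whole profile,
lotteries between different weights, and facilities placed away from the
reports are not covered by Theorem~\ref{thm:boundary}.

\end{document}
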